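# Model Sorting with the Fewest Samples: The Exact Cost of Finding the Most Parsimonious Glivenko–Cantelli Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to find the simplest model that attains the minimum risk. For nested Glivenko–Cantelli models, Hajiani and Seyfe proved that some thresholds, which depend on the unknown distribution $P$, select the true order $K$ among $L$ models with probability at least $1-(L-K+1)\delta$ after an unspecified number of observations. We construct one rule that does not use $P$. It needs no prior information for bounded losses, and one moment bound otherwise. Its overfitting probability is at most $\delta$ at every sample size. Whenever the loss classes are Glivenko–Cantelli for $P$, with probability at least $1-\delta$ it is correct at all sample sizes beyond $(1+o(1))\log(1/\delta)/C(P)$, as $\delta\to0$. Here $C(P)>0$ is the Chernoff information between $P$ and the distributions for which a simpler model is nearly optimal. No rule with the same protection against overfitting has a better constant, even if it is designed for $P$. The same construction attains the whole optimal trade-off between the two error exponents. The models need not be nested, and no continuity, compactness or entropy rate is assumed.

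## 1 Introduction

A smaller model is cheaper to store, evaluate and interpret. It is therefore natural to ask for the simplest model in a list that predicts as well as any other. Classical criteria address this question by penalizing the fit [1, 2]. In machine learning, however, the loss is often not a likelihood, and the models may have no finite dimension.

Hajiani and Seyfe [3] study this general setting under the Glivenko–Cantelli property. Their nested empirical risk (NER) method compares the drop in minimum empirical risk between successive models, called SEER, with a threshold. Their main guarantee is that suitable thresholds give

$$\mathbb P\{\hat K=K\}\ge 1-(L-K+1)\delta\qquad\text{for } n\ge N. \tag{1}$$

They obtain the analogous bound $1-L\delta$ for a greedy sorted version, S-NER. The thresholds come from the unknown rate of uniform convergence under $P$, and $N$ is not quantified. This leaves two questions. Can the selection be made from the data alone? What is the smallest possible $N$?

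Sharp answers are known under more structure. Hoeffding [4] found optimal error exponents on finite alphabets, and Merhav [5] treated order estimation in exponential families. For likelihood models, Chambaz [6] obtained nontrivial underestimation exponents that are optimal in some cases. Gassiat and van Handel [7] found minimal penalties under entropy conditions.

On general sample spaces, Zeitouni and Gutman [8] proved optimality after smoothing the tests in the weak topology. Kitamura [9] did so for finitely many moment conditions. Liu, Van Parys and Lam [10] smooth the relative entropy by a Wasserstein or Lévy–Prokhorov distance on compact Euclidean sets. For general learning problems, Cecil and Mentch [11] test whether a class contains a near-optimal predictor, and Müller, Luo and Barber [12] study distribution-free lower bounds on the risk of a class.

Recent work treats general composite hypotheses. Ram and Ramdas [13] construct power-one tests for weakly compact nulls. Degenne and Serré [14] identify the Stein exponent of an arbitrary null against a given alternative as a max–min rate, which can be strictly smaller than the least pairwise divergence. In our problem, the distributions of smaller order need not form a convex or weakly closed set, and the alternative is unknown. A formula in terms of pairwise divergences is thus not automatic. To our knowledge, none has been proved for general Glivenko–Cantelli families.

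The contributions of this paper are as follows.

1. We replace (1) by a guarantee of level $1-\delta$, uniform in time, for a rule computed from the data (Theorem 9).
2. We prove that the optimal sample size is $N\sim\log(1/\delta)/C(P)$, and that this one rule attains it for every admissible Glivenko–Cantelli distribution. We also find the full trade-off between overfitting and underfitting exponents (Theorems 8 and 9).
3. We extend the guarantee to the smallest adequate set of parameters, which greedy sorting can miss (Section 5). We compute $C(P)$ for noise-free classification (Section 6).

These are statistical results. The rule involves an optimization over distributions, and we make no claim of computational efficiency.

Sections 2 and 3 give the notation and definitions. Section 4 presents the bounds, the rule and the main theorem. Section 5 treats model sorting, Section 6 gives applications, and Section 7 concludes. The longer proofs are in the appendices.

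## 2 Preliminaries

Let $S_n=(z_1,\dots,z_n)$ be i.i.d. observations in a standard Borel space $\mathcal Z$, with empirical measure $P_n$. For a signed measure $\mu$, write $\mu f=\int f\,d\mu$ and $\|\mu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\mu g|$. Relative entropy is $D(\cdot\|\cdot)$, its Bernoulli version is $\mathrm{kl}(\cdot,\cdot)$, and logarithms are natural.

The models $\mathcal M_1,\dots,\mathcal M_L$ are listed from the simplest to the most complex. Their parameter sets are $\mathcal H_k$, with union $\mathcal H$. The loss $l(z,\theta)$ is measurable and non-negative. The risk under a distribution $Q$ is $R_Q(\theta)=Q\,l(\cdot,\theta)$. Define

$$\Delta_k(Q)=\inf_{\mathcal H_k}R_Q-\inf_{\mathcal H}R_Q,\qquad K(Q)=\min\{k:\Delta_k(Q)=0\}.$$

For nested models with attained minima, $K(Q)$ is the order defined in [3].

We take $\mathcal H$ countable. As usual, pointwise separable classes reduce to this case. The infima over distributions used below then have analytic strict sublevel sets, and all events considered are universally measurable.

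Unbounded losses require some knowledge of the tails (see Section 6.2). Fix constants $c_\theta$, and let $H$ be a finite measurable envelope of

$$\mathcal F=\{l(\cdot,\theta)-c_\theta:\theta\in\mathcal H\}.$$

Fix $B<\infty$ and a measurable $\Phi$ with $\Phi(t)\ge\max(t,1)$ and $\Phi(t)/t\to\infty$. Put $\psi=\Phi(H)$. The *admissible* distributions are

$$\mathcal Q=\{Q:Q\psi<B\}.$$

For losses in $[0,1]$ we always take $c_\theta=0$, $H=\psi=1$ and $B=2$, so that every distribution is admissible.

More generally, suppose that the uniform law of large numbers holds almost surely under $P$. Then the centered losses have an integrable envelope [15, Problem 2.4.1]. By the de la Vallée-Poussin theorem, $P$ is admissible for some choice of $c_\theta$, $\Phi$ and $B$.

We will repeatedly use

$$|\Delta_k(Q)-\Delta_k(Q')|\le 2\|Q-Q'\|_{\mathcal F}. \tag{2}$$

## 3 Concepts and Definitions

**Definition 1 (Glivenko–Cantelli Distribution).** A distribution $P$ is *Glivenko–Cantelli* if $\|P_n-P\|_{\mathcal F}\to0$ in probability under $P$.

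Since $L$ is finite, this is the assumption of [3] that each loss class is Glivenko–Cantelli.

**Definition 2 (Honest Rule).** A possibly randomized rule $\tilde K(S_n)$ is *$(\delta,\tau)$-honest* if $Q^n\{\tilde K>k\}\le\delta$ for every $k$ and every $Q\in\mathcal Q$ with $\Delta_k(Q)\le\tau$.

An honest rule rarely passes over a model that is optimal up to the tolerance $\tau$. Some such requirement is needed for a lower bound, because the constant rule $K(P)$ is always correct at $P$.

Now fix $P\in\mathcal Q$. Write $K=K(P)$ and $\Delta=\min_{k<K}\Delta_k(P)>0$, and set

$$\mathcal N_\varepsilon=\{Q\in\mathcal Q:\Delta_k(Q)\le\varepsilon\text{ for some }k<K\}.$$

**Definition 3 (Confusable Exponents and Selection Information).** A pair $(a,b)\in[0,\infty)^2$ is *confusable* if, for every $\varepsilon>0$, there are $Q\in\mathcal N_\varepsilon$ and a distribution $\mu$ such that

$$D(\mu\|Q)\le a+\varepsilon,\qquad D(\mu\|P)\le b+\varepsilon .$$

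The *selection information* of $P$ is

$$C(P)=\lim_{\varepsilon\downarrow0}\ \inf_{Q\in\mathcal N_\varepsilon}\mathrm{Ch}(P,Q),$$

where $\mathrm{Ch}(P,Q)=\inf_\mu\max\{D(\mu\|P),D(\mu\|Q)\}$ is the Chernoff information.

Thus $(c,c)$ is confusable exactly when $c\ge C(P)$. If $K=1$, then $C(P)=\infty$.

**Lemma 4.** *For every $P\in\mathcal Q$ we have $C(P)>0$. For losses in $[0,1]$ and $K>1$, we have $C(P)\ge\Delta^2/8$.*

*Proof.* Let $Q\in\mathcal N_\varepsilon$ and $d=\sup_A|P(A)-Q(A)|$. Pinsker's inequality and the triangle inequality give $\mathrm{Ch}(P,Q)\ge d^2/2$. By (2) and truncation at $H\le M$,

$$(\Delta-\varepsilon)/2\le\|P-Q\|_{\mathcal F}\le 2Md+2B\sup_{t>M}t/\Phi(t).$$

For large $M$ and small $\varepsilon$, this bounds $d$ away from zero. For losses in $[0,1]$, use $\|P-Q\|_{\mathcal F}\le d$ instead. ∎

## 4 Model Order Selection in Glivenko–Cantelli Families

The rule builds a confidence region for the distribution. It then returns the first model that is adequate for some member of the region. The region must be valid even for distributions that are not Glivenko–Cantelli, and it must lose nothing in the exponent.

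### 4.1 PAC Bounds with an Observable Complexity Term

Let $\mathcal G$ be a countable class of measurable functions with values in $[-1,1]$. For $A\subset\{1,\dots,n\}$, let $P_A$ be the empirical measure of $(z_i)_{i\in A}$. Define

$$V_m=\binom nm^{-1}\sum_{|A|=m}\|P_A-P_{A^c}\|_{\mathcal G},\qquad W_n(\mathcal G)=\frac2n\Big(1+\sum_{m=1}^{n-1}V_m\Big).$$

This is an averaged form of the maximum discrepancy of Bartlett, Boucheron and Lugosi [16], and it depends only on the data. For $\lambda>0$, put

$$J(Q;\mathcal G,\lambda)=\inf_\mu\big\{D(\mu\|Q)+\lambda\|\mu-P_n\|_{\mathcal G}\big\}-\lambda W_n(\mathcal G),$$

where $\mu$ ranges over all distributions.

**Lemma 5.** *For every $Q$, $n$, $\mathcal G$ and $\lambda$, we have $\mathbb E_Q\,e^{nJ(Q;\mathcal G,\lambda)}\le1$. Hence $Q^n\{J(Q;\mathcal G,\lambda)\ge t\}\le e^{-nt}$.*

*Proof.* See Appendix A.

The proof develops Csiszár's entropy argument for Sanov bounds [17]. Wu [18] proved asymptotic large deviation principles in uniform norms, and bounds with nonrandom complexity terms appear in mean-field theory [19]. Here the complexity term is random and observable.

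The losses alone do not carry enough information for an optimal test, so we also use their products. Let $\mathcal F_+=\mathcal F\cup\{1,\psi\}$. For integers $j\ge1$, define

$$\mathcal G_j=\Big\{\mathbb I\{\psi\le M\}\prod_{i=1}^d\frac{f_i}{M}\ :\ M\in\{1,\dots,j\},\ 0\le d\le j,\ f_i\in\mathcal F_+\Big\}.$$

The complexity term of these classes is negligible at every exponential scale.

**Lemma 6.** *If $P\in\mathcal Q$ is Glivenko–Cantelli, then for all $j$ and $\varepsilon>0$,*

$$n^{-1}\log P^n\{W_n(\mathcal G_j)>\varepsilon\}\to-\infty .$$

*Proof.* See Appendix A.

Applying Lemma 5 to $P$ and to a candidate $Q$ produces two intermediate distributions. They are close on $\mathcal G_j$ but may be mutually singular, whereas Definition 3 requires a single one. The next lemma merges them, while barely changing the risks under $Q$.

**Lemma 7 (Transfer).** *Let $P\in\mathcal Q$, $a,b\ge0$ and $\varepsilon>0$. There is an integer $j$ with the following property. Suppose that $Q\in\mathcal Q$ and distributions $\mu,\mu'$ satisfy*

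$$D(\mu'\|Q)\le a,\qquad D(\mu\|P)\le b,\qquad\|\mu-\mu'\|_{\mathcal G_j}\le(a+b)/j .$$

*Then there are $\tilde Q\in\mathcal Q$ and a distribution $\tilde\mu$ such that*

$$\|\tilde Q-Q\|_{\mathcal F}\le\varepsilon,\qquad D(\tilde\mu\|\tilde Q)\le a+\varepsilon,\qquad D(\tilde\mu\|P)\le b+\varepsilon .$$

*Proof.* See Appendix B.

That proof combines a minimax argument with polynomial approximation. This device comes from the proofs of the dense model theorem by Gowers [20] and by Reingold, Trevisan, Tulsiani and Vadhan [21].

### 4.2 Entropic NER (E-NER) Model Order Selection

Fix $\delta\in(0,1]$ and any positive tolerances $\tau_n\to0$. They may decrease arbitrarily fast, and they do not depend on $\delta$. Put $\beta_n=n^{-1}\log(4n^5/\delta)$ and

$$\mathcal R_n=\Big\{Q\in\mathcal Q:\ J(Q;\mathcal G_j,\lambda)<\beta_n\ \text{ for all } j\le n,\ \lambda\in\{\tfrac1n,\tfrac2n,\dots,n\}\Big\}.$$

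The E-NER rule is

$$\hat K_n=\min\{k:\Delta_k(Q)\le\tau_n\text{ for some }Q\in\mathcal R_n\},$$

with $\hat K_n=L$ if $\mathcal R_n$ is empty. There are $n^3$ pairs $(j,\lambda)$, so Lemma 5 gives

$$Q^n\{Q\notin\mathcal R_n\}\le\frac{\delta}{4n^2}\qquad(Q\in\mathcal Q). \tag{3}$$

The next theorem shows that the confusable pairs describe the exact trade-off between the two errors, up to its boundary.

**Theorem 8 (Optimal Error Exponents).** *Let $P\in\mathcal Q$ and $a,b\ge0$.*

1. *Suppose that $P$ is Glivenko–Cantelli and $(a,b)$ is not confusable. There is $n_1$ such that, for all $n\ge n_1$ and $\delta\in[e^{-na},1]$,*
$$P^n\{\hat K_n<K\}\le e^{-nb}.$$
2. *Suppose that $(a,b)$ is confusable and $\eta>0$. There is $n_1$ such that, for all $n\ge n_1$ and $\tau>0$, every $(e^{-n(a+\eta)},\tau)$-honest rule satisfies*
$$P^n\{\tilde K<K\}>e^{-n(b+\eta)}.$$
*If the distributions $Q$ in Definition 3 can be taken in $\mathcal N_0$, this also holds for $\tau=0$.*

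*Proof.* See Appendix C.

We can now state the main result.

**Theorem 9 (Optimal Sample Size).** *Let $P\in\mathcal Q$.*

1. *For every $n$, the rule $\hat K_n$ is $(\delta,\tau_n)$-honest. With probability at least $1-\delta/2$, we have $\hat K_n\le K$ for all $n$.*
2. *If $P$ is Glivenko–Cantelli, then almost surely $\hat K_n=K$ for all large $n$. Moreover, for each $0<c<C(P)$ there is $n_0$, independent of $\delta$, such that*
$$\mathbb P\Big\{\hat K_n=K\ \text{ for all } n\ge n_0+\frac{\log(1/\delta)}{c}\Big\}\ge1-\delta .$$
3. *Let $c>C(P)$, and let $\delta$ be sufficiently small. At $n=\lfloor c^{-1}\log(1/\delta)\rfloor$, every $(\delta,\tau)$-honest rule, for any $\tau>0$, is wrong under $P$ with probability greater than $\delta$.*

*In particular, let $N(P,\delta)$ be the least $N$ with $\mathbb P\{\hat K_n=K\text{ for all }n\ge N\}\ge1-\delta$. For every Glivenko–Cantelli $P\in\mathcal Q$,*

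$$\lim_{\delta\to0}\frac{N(P,\delta)}{\log(1/\delta)}=\frac1{C(P)} .$$

*Proof.* If $Q\in\mathcal R_n$ and $\Delta_k(Q)\le\tau_n$, then $\hat K_n\le k$. Part 1 therefore follows from (3) and $\sum n^{-2}<2$.

For part 2, the pair $(c,c)$ is not confusable. By Theorem 8, $P^n\{\hat K_n<K\}\le e^{-nc}$ whenever $n\ge\max\{n_1,c^{-1}\log(1/\delta)\}$. For $n_0\ge n_1$, the sum of these bounds over $n\ge n_0+c^{-1}\log(1/\delta)$ is at most $\delta e^{-n_0c}/(1-e^{-c})$. This is at most $\delta/2$ for large $n_0$, and part 1 accounts for the other half. The almost sure statement follows from these bounds, (3) and the Borel–Cantelli lemma.

For part 3, apply Theorem 8 with $a=b=C(P)$ and $\eta=c-C(P)$. Since $\delta\le e^{-nc}$, the rule is $(e^{-nc},\tau)$-honest. Its error probability thus exceeds $e^{-nc}\ge\delta$. The limit follows from the three parts. ∎

The Glivenko–Cantelli property carries no rate, so $n_0$ is not explicit. For bounded losses, the same rule also has an explicit finite-sample guarantee.

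**Corollary 10.** *Let the losses lie in $[0,1]$, and let $P$ be any distribution with $K>1$. With probability at least $1-\delta/2$, we have $\hat K_n=K$ at every $n$ for which*

$$4\big(W_n(\mathcal F)+\sqrt{\beta_n}\big)+\tau_n<\Delta .$$

*Proof.* Here $\mathcal G_1=\mathcal F\cup\{1\}$. The condition forces $8\beta_n<1$, so the grid contains some $\lambda\in[\sqrt{8\beta_n},\sqrt{8\beta_n}+1/n]$. By Pinsker's inequality, $D(\mu\|Q)\ge\lambda\|\mu-Q\|_{\mathcal F}-\lambda^2/8$. Since $\beta_n\ge1/n$, every $Q\in\mathcal R_n$ satisfies

$$\|Q-P_n\|_{\mathcal F}\le W_n(\mathcal F)+\beta_n/\lambda+\lambda/8\le W_n(\mathcal F)+\sqrt{\beta_n}.$$

If $P\in\mathcal R_n$, then (2) gives $\Delta_k(Q)>\tau_n$ for all $Q\in\mathcal R_n$ and $k<K$. Now use (3). ∎

Under regularity, the lower bounds also apply to rules that protect only exactly optimal models.

**Corollary 11.** *Suppose that $\mathcal Z$ is a compact metric space, and that the losses lie in $[0,1]$ and are equicontinuous in $z$. Then the lower bounds of Theorems 8 and 9 also hold for $\tau=0$.*

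*Proof.* Take a weak limit point $(Q,\mu)$ of the pairs in Definition 3 as $\varepsilon\to0$. By the Arzelà–Ascoli theorem, weak convergence implies convergence in $\|\cdot\|_{\mathcal F}$, so $Q\in\mathcal N_0$. Lower semicontinuity gives $D(\mu\|Q)\le a$ and $D(\mu\|P)\le b$. ∎

## 5 Model Sorting and Selection

Suppose now that each subset $\mathcal I$ of $p$ available parameters defines a model $\mathcal M_{\mathcal I}$. The proof of the S-NER guarantee in [3] shows that each greedy expansion is accepted or rejected correctly. This does not ensure that the final set is smallest.

For example, let $x_1,x_2,\xi$ be independent random signs, and put $y=x_1+x_2$ and $x_3=y+\xi$. Use linear predictors with coefficients in $[-1,1]$ and the squared loss. The three one-feature models have minimum risks $1$, $1$ and $2/3$. With probability tending to one, S-NER proposes $x_3$ first, and it never removes an accepted feature. Whatever its thresholds, it then misses the unique smallest adequate set $\{1,2\}$.

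Theorem 9 did not use nesting, so it applies directly to this problem.

**Corollary 12 (Most Parsimonious Set of Parameters).** *List the $2^p$ models by increasing $|\mathcal I|$, breaking ties in a fixed way, and apply E-NER. Let $P\in\mathcal Q$ be Glivenko–Cantelli and $0<c<C(P)$. With probability at least $1-\delta$, for all $n\ge n_0+c^{-1}\log(1/\delta)$, the selected set attains the minimum risk and has the least cardinality among such sets. The constant $C(P)$ is optimal among rules that are honest for this list.*

*Proof.* The model with index $K$ has both properties. Apply Theorem 9. ∎

## 6 Applications

### 6.1 Noise-Free Classification

Let $z=(x,y)$ with $y\in\{0,1\}$, and use the zero–one loss.

**Corollary 13.** *Suppose that some classifier $g$ in the family has $R_P(g)=0$, that $K>1$, and that $\Delta<1$. Then*

$$C(P)=\min_{0\le u\le\Delta}\max\{u\log2,\ \mathrm{kl}(u,\Delta)\},$$

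*and part 3 of Theorem 9 also holds for $\tau=0$.*

*Proof.* Take $f$ in a model $k<K$ with risk $r$ arbitrarily close to $\Delta$, and let $E=\{f(x)\ne g(x)\}$. Put $\mu=uP(\cdot|E)+(1-u)P(\cdot|E^c)$. Obtain $Q$ from $\mu$ by replacing the labels on $E$ with fair coins. Then $f$ is a Bayes classifier for $Q$, so $Q\in\mathcal N_0$. Also $D(\mu\|Q)=u\log2$ and $D(\mu\|P)=\mathrm{kl}(u,r)$. This proves the upper bound, using only $\mathcal N_0$.

Conversely, let $Q\in\mathcal N_\varepsilon$ and $\mu\ll P$. Some $f$ in a model $k<K$ has $R_Q(f)\le R_Q(g)+2\varepsilon$. Put $u=R_\mu(f)$ and $h=1+l(\cdot,f)-l(\cdot,g)\ge0$. Since $R_\mu(g)=0$, the variational formula for relative entropy gives

$$D(\mu\|Q)\ge\mu\log h-\log Qh\ge u\log2-2\varepsilon .$$

Data processing gives $D(\mu\|P)\ge\mathrm{kl}(u,R_P(f))\ge\mathrm{kl}(\min\{u,\Delta\},\Delta)$. Let $\varepsilon\to0$. ∎

As $\Delta\to0$, the formula is asymptotic to $\alpha\Delta\log2$, where $\alpha\approx0.373$ solves $\alpha\log(2e/\alpha)=1$ in $(0,1)$. For a Glivenko–Cantelli $P$ with small gap, the optimal sample size as $\delta\to0$ is therefore about $3.86\,\Delta^{-1}\log(1/\delta)$.

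An honest nonrandom threshold $\gamma$ on the SEER can be worse by an unbounded factor. Take $\mathcal M_1=\{f\}$, $\mathcal M_2=\{f,g\}$ and $\Delta<1/2$. Under $P$ the SEER has mean $\Delta$, so success with probability above $1/2$ requires $\gamma\le2\Delta$. Honesty for fair labels on $\{f\ne g\}$ then requires

$$\mathbb P\{\mathrm{Bin}(n,\tfrac12)\ge n(\tfrac12+\Delta)\}\le\delta .$$

By Cramér's theorem, $n\ge(1-o(1))\log(1/\delta)/\mathrm{kl}(\frac12+\Delta,\frac12)$. This is of order $\Delta^{-2}\log(1/\delta)$.

### 6.2 The Role of the Assumptions

*The Glivenko–Cantelli property cannot be dropped.* Let $x$ be uniform on $[0,1]$, let $y$ be an independent fair bit, and use the squared loss. Let $\mathcal M_1$ consist of the indicators of finite unions of rational intervals, and let $\mathcal M_2$ add the constant $1/2$. Then $K=2$ and $C(P)>0$.

The empirical measure $Q$ of $m$ draws from $P$ almost surely has $K(Q)=1$. The unconditional law of $n$ draws from this random $Q$ is within $n^2/m$ of $P^n$ in total variation. Letting $m\to\infty$, every honest rule has $P^n\{\tilde K=2\}\le\delta$. This resampling argument is standard; compare [12].

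*The tail bound cannot be dropped.* We follow Bahadur and Savage [22]. Let $\mathcal M_1$ have the single loss $1$, and let $\mathcal M_2$ add the loss $z\ge0$. Let $P$ be the point mass at $0$, so that $K=2$. Moving mass $t$ to the point $1/t$ gives a distribution of order $1$. Letting $t\to0$, a rule that is honest for all integrable distributions has $P^n\{\tilde K=2\}\le\delta$.

*The general lower bound needs a positive tolerance.* On $\{0,1,2,\dots\}$, let $\mathcal M_1$ have the single loss $1/2$. Let $\mathcal M_2$ add two losses, equal to $(\frac14,\frac34)$ at $0$ and to $(\frac34,\frac14-\frac1{4i})$ at $i\ge1$. Every distribution has order $2$, so a constant rule is honest for $\tau=0$ and never errs. Yet if $P$ is the point mass at $0$, the uniform distributions on $\{0,i\}$ show that $C(P)\le\log2$.

## 7 Conclusion

Given a tail bound, the Glivenko–Cantelli property suffices to find the most parsimonious model with the asymptotically smallest number of observations. That number is $\log(1/\delta)/C(P)$, and one rule attains it without knowing $P$ or any rate of uniform convergence. Efficient implementations for particular model families, and the second-order term of the sample size, remain open.

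## References

[1] H. Akaike, "A new look at the statistical model identification," *IEEE Trans. Automat. Control*, vol. 19, 1974.

[2] G. Schwarz, "Estimating the dimension of a model," *Ann. Statist.*, vol. 6, 1978.

[3] M. A. Hajiani and B. Seyfe, "Model sorting: Complexity management using the principle of nested models," arXiv:2409.09674.

[4] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[5] N. Merhav, "The estimation of the model order in exponential families," *IEEE Trans. Inform. Theory*, vol. 35, 1989.

[6] A. Chambaz, "Testing the order of a model," *Ann. Statist.*, vol. 34, 2006.

[7] E. Gassiat and R. van Handel, "Consistent order estimation and minimal penalties," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[8] O. Zeitouni and M. Gutman, "On universal hypotheses testing via large deviations," *IEEE Trans. Inform. Theory*, vol. 37, 1991.

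[9] Y. Kitamura, "Asymptotic optimality of empirical likelihood for testing moment restrictions," *Econometrica*, vol. 69, 2001.

[10] Z. Liu, B. P. G. Van Parys, and H. Lam, "Smoothed f-divergence distributionally robust optimization," arXiv:2306.14041.

[11] R. Cecil and L. Mentch, "Model class selection," arXiv:2511.11355.

[12] M. M. Müller, Y. Luo, and R. F. Barber, "Are all models wrong? Fundamental limits in distribution-free empirical model falsification," arXiv:2502.06765.

[13] A. Ram and A. Ramdas, "Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$," arXiv:2604.03218.

[14] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673.

[15] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] P. L. Bartlett, S. Boucheron, and G. Lugosi, "Model selection and error estimation," *Machine Learning*, vol. 48, 2002.

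[17] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[18] L. Wu, "Large deviations, moderate deviations and LIL for empirical processes," *Ann. Probab.*, vol. 22, 1994.

[19] F. Augeri, "A transportation approach to the mean-field approximation," *Probab. Theory Related Fields*, vol. 180, 2021.

[20] W. T. Gowers, "Decompositions, approximate structure, transference, and the Hahn–Banach theorem," *Bull. London Math. Soc.*, vol. 42, 2010.

[21] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, "Dense subsets of pseudorandom sets," in *Proc. FOCS*, 2008.

[22] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, vol. 27, 1956.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

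[25] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

## Appendix A. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Write $J=J(Q;\mathcal G,\lambda)$ and $\|\cdot\|=\|\cdot\|_{\mathcal G}$. The variable $J$ is bounded and symmetric in the observations. Put $Z=\mathbb E_Qe^{nJ}$ and $d\nu=Z^{-1}e^{nJ}dQ^n$. Then $\nu$ is exchangeable, and

$$\log Z=n\,\mathbb E_\nu J-D(\nu\|Q^n).$$

Let $\nu_m$ be the conditional law of $z_{m+1}$ given $z_1,\dots,z_m$ under $\nu$. The chain rule gives

$$D(\nu\|Q^n)=\sum_{m=0}^{n-1}\mathbb E_\nu D(\nu_m\|Q).$$

Use $\mu=\nu_m$ in the infimum defining $J$, and sum over $m$. The entropy terms cancel, leaving

$$\log Z\le\lambda\,\mathbb E_\nu\Big[\sum_{m=0}^{n-1}\|\nu_m-P_n\|-nW_n(\mathcal G)\Big]. \tag{4}$$

Let $1\le m<n$ and $A=\{1,\dots,m\}$. By exchangeability, $\nu_mg=\mathbb E_\nu[P_{A^c}g\mid z_1,\dots,z_m]$ for all $g\in\mathcal G$. Jensen's inequality and exchangeability now give

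$$\mathbb E_\nu\|\nu_m-P_A\|\le\mathbb E_\nu\|P_{A^c}-P_A\|=\mathbb E_\nu V_m .$$

Also $\|P_A-P_n\|\le\|P_A-P_{A^c}\|$. Hence $\mathbb E_\nu\|\nu_m-P_n\|\le2\,\mathbb E_\nu V_m$. The term $m=0$ is at most $2$. The right side of (4) is therefore non-positive. Markov's inequality gives the tail bound. ∎

**Proof of Lemma 6.** With independent random signs $\sigma_i$, let

$$U(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\sigma_ig(z_i)\Big|.$$

By Jensen's inequality, deleting terms from the sum does not increase this quantity.

*Step 1: $\mathbb EU(\mathcal G_j)=o(n)$.* The variables $\|P_n-P\|_{\mathcal F_+}$ tend to zero in probability. They are dominated by the uniformly integrable variables $P_n\psi+P\psi$, so they also tend to zero in mean. Desymmetrization [15, Lemma 2.3.6] gives

$$\mathbb EU(\mathcal F_+)\le2n\,\mathbb E\|P_n-P\|_{\mathcal F_+}+B\sqrt n=o(n).$$

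Multiplication by $\mathbb I\{\psi\le M\}/M$ does not increase $U$.

The contraction inequality [23, Theorem 4.12] states that $U(\varphi\circ\mathcal G)\le2\,\mathrm{Lip}(\varphi)\,U(\mathcal G)$ when $\varphi(0)=0$. Apply it to the identity $fg=(\frac{f+g}2)^2-(\frac{f-g}2)^2$. For classes bounded by one, this yields $U(\mathcal G\cdot\mathcal G')\le4U(\mathcal G)+4U(\mathcal G')$. Induction on $d$ and a finite union over $(M,d)$ finish this step.

*Step 2: concentration.* Write $U=U(\mathcal G_j)$, and let $U^{(i)}$ be the same quantity without the $i$-th term. Then $0\le U-U^{(i)}\le1$. The triangle inequality gives $(n-1)U\le\sum_iU^{(i)}$, that is, $\sum_i(U-U^{(i)})\le U$.

Thus $U$ is self-bounding, and [24, Theorem 6.12] gives $\log\mathbb Ee^{sU}\le(e^s-1)\mathbb EU$ for all $s>0$. By Step 1, for every $\eta>0$,

$$\limsup_n n^{-1}\log P^n\{U>n\eta\}\le-s\eta .$$

Since $s$ is arbitrary, the left side equals $-\infty$.

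*Step 3: comparison with $W_n$.* Fix the sample and $m$, and put $r=(U+\sqrt n)/n$. Let $A$ be a uniform subset of size $m$. Then

$$\frac{m(n-m)}n(P_A-P_{A^c})g=\sum_i\Big(\mathbb I\{i\in A\}-\frac mn\Big)g(z_i).$$

Couple $A$ with i.i.d. Bernoulli$(m/n)$ variables $\xi_i$ so that one of the sets $A$ and $\{i:\xi_i=1\}$ contains the other. Their symmetric difference has expected size $\mathbb E|\sum\xi_i-m|\le\sqrt n$. With an independent copy $\xi'$, symmetrization gives

$$\mathbb E\sup_g\Big|\sum_i\Big(\xi_i-\frac mn\Big)g(z_i)\Big|\le\mathbb E\sup_g\Big|\sum_i\sigma_i|\xi_i-\xi_i'|\,g(z_i)\Big|\le U .$$

Hence $V_m\le n^2r/(m(n-m))$. This is at most $2\sqrt r$ when $\min(m,n-m)\ge n\sqrt r$. There are at most $2n\sqrt r$ other values of $m$, and for them $V_m\le2$. Therefore $W_n(\mathcal G_j)\le2/n+12\sqrt r$, and Step 2 completes the proof. ∎

## Appendix B. Proof of Lemma 7

Let $M\ge B+2$ be an integer and $w=\mathbb I\{\psi\le M\}$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $M\to\infty$, and they are uniform in $Q$, $\mu$ and $\mu'$. We will choose $j$ as a function of $M$, $a$ and $b$.

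Markov's inequality gives $P(1-w)\le B/M$ and $Q(1-w)\le B/M$. By data processing,

$$\mu(1-w)\le\frac{b+\log2}{\log(M/B)}=o(1). \tag{5}$$

The plan is to remove from $Q$ a part that has a bounded density with respect to $\mu'$, and to replace it by a part that has a bounded density with respect to $\mu$.

*Step 1: the part to be removed.* Let $r=d\mu'/dQ$ and $\rho=\min(1/r,M)\in(0,M]$. Then $w\rho\,\mu'\le Q$ as measures. Where $r>0$, we have $-\log\rho\le\log r+1/(Mr)$. Since $r\log r\ge-1$, we also have $\mu'(w\log r)\le a+B/M$. Consequently,

$$-\mu'(w\log\rho)\le a+(B+1)/M. \tag{6}$$

*Step 2: the choice of $j$.* Let $\mathcal V$ be the absolutely convex hull of $\mathcal F_+$. Every $v\in\mathcal V$ satisfies $|v|\le M$ on $\{w=1\}$. For $|u|\le M$, define

$$\phi(u)=\min_{0<t\le M}(Mtu-\log t).$$

The minimum is attained in $[M^{-2},M]$, and $\phi$ is continuous.

Choose a polynomial $\sum_{d\le d_0}p_d(u/M)^d$ within $1/(4M)$ of $\phi$ on $[-M,M]$. If $j\ge\max(M,d_0)$ and $d\le d_0$, then $w\,(v/M)^d$ lies in the absolutely convex hull of $\mathcal G_j$. Take such a $j$ that also satisfies $(a+b)\sum_d|p_d|/j\le1/(2M)$. Then

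$$|(\mu-\mu')(w\phi(v))|\le1/M\qquad\text{for all }v\in\mathcal V. \tag{7}$$

*Step 3: the replacement.* Let $\mathcal K=\{\kappa\in L^2(\mu):M^{-2}\le\kappa\le M\}$, and put

$$G(\kappa,v)=M\big\{\mu(w\kappa v)-\mu'(w\rho v)\big\}-\mu(w\log\kappa).$$

Minimize pointwise in $\kappa$, and then use $\phi(v)\le M\rho v-\log\rho$ on $\{w=1\}$. By (6) and (7), for every $v\in\mathcal V$,

$$\begin{aligned}\min_{\kappa\in\mathcal K}G(\kappa,v)&=\mu(w\phi(v))-M\mu'(w\rho v)\\&\le(\mu-\mu')(w\phi(v))-\mu'(w\log\rho)\le a+\frac{B+2}M .\end{aligned}$$

The set $\mathcal K$ is convex and weakly compact. The function $G$ is convex and norm-continuous in $\kappa$, hence weakly lower semicontinuous. It is affine in $v$ on the convex set $\mathcal V$. Under these conditions, Fan's minimax theorem [25] gives $\min_\kappa\sup_vG=\sup_v\min_\kappa G$. Thus some $\kappa\in\mathcal K$ satisfies

$$M\|w\kappa\mu-w\rho\mu'\|_{\mathcal F_+}-\mu(w\log\kappa)\le a+(B+2)/M .$$

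Since $\kappa\le M$, it follows that

$$\|w\kappa\mu-w\rho\mu'\|_{\mathcal F_+}\le s:=\frac{a+1+\log M}M,\qquad-\mu(w\log\kappa)\le a+o(1). \tag{8}$$

*Step 4: normalization.* The measure $Q^\circ=Q-w\rho\mu'+w\kappa\mu$ satisfies $Q^\circ\ge w\kappa\mu\ge0$. Because $1,\psi\in\mathcal F_+$, its mass $q$ lies in $[1-s,1+s]$, and $Q^\circ\psi\le B+s$. For large $M$, define

$$\tilde Q=(1-\sqrt s)\,Q^\circ/q+\sqrt s\,P,\qquad\tilde\mu=w\mu/\mu(w).$$

Then $\tilde Q\psi\le B-\sqrt s\,(B-P\psi)+O(s)$, which is less than $B$ for large $M$. Hence $\tilde Q\in\mathcal Q$. Also $\|\tilde Q-Q\|_{\mathcal F}=O(\sqrt s)$.

By (5), $\tilde Q\ge(1-o(1))\,\kappa\tilde\mu$. Together with (8), this gives

$$D(\tilde\mu\|\tilde Q)\le-\frac{\mu(w\log\kappa)}{\mu(w)}+o(1)\le a+o(1).$$

Finally, the inequality $t\log t\ge-1$ gives

$$D(\tilde\mu\|P)\le\frac{b+B/M}{\mu(w)}-\log\mu(w)=b+o(1).$$

A sufficiently large $M$ proves the lemma. ∎

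## Appendix C. Proof of Theorem 8

**Part 1.** Since $(a,b)$ is not confusable, there is $\varepsilon>0$ such that no $\tilde Q\in\mathcal N_{3\varepsilon}$ and $\tilde\mu$ satisfy

$$D(\tilde\mu\|\tilde Q)\le a+3\varepsilon,\qquad D(\tilde\mu\|P)\le b+3\varepsilon. \tag{9}$$

Take $j$ from Lemma 7 with parameters $(a+2\varepsilon,\,b+2\varepsilon,\,\varepsilon)$. For large $n$ we have $n\ge j$ and $\tau_n\le\varepsilon$. We also have $\beta_n\le a+\varepsilon$ for all $\delta\ge e^{-na}$. By Lemmas 5 and 6, the event

$$E_n=\{jW_n(\mathcal G_j)\le\varepsilon\}\cap\{J(P;\mathcal G_j,j)<b+\varepsilon\}$$

has probability at least $1-e^{-nb}$ for large $n$. This event does not depend on $\delta$.

Suppose that $E_n$ occurs and $\hat K_n<K$. Then some $Q\in\mathcal N_\varepsilon$ belongs to $\mathcal R_n$, so $J(Q;\mathcal G_j,j)<a+\varepsilon$. Hence there are distributions $\mu'$ and $\mu$ with

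$$D(\mu'\|Q)+j\|\mu'-P_n\|_{\mathcal G_j}<a+2\varepsilon,\qquad D(\mu\|P)+j\|\mu-P_n\|_{\mathcal G_j}<b+2\varepsilon .$$

These satisfy the hypotheses of Lemma 7. The resulting pair $(\tilde Q,\tilde\mu)$ obeys (9), and $\tilde Q\in\mathcal N_{3\varepsilon}$ by (2). This is a contradiction, so $\hat K_n\ge K$ on $E_n$.

**Part 2.** This is the classical change-of-measure argument, with a truncation that makes it uniform in $\tau$. Put $\varepsilon=\min(\eta,1)/4$. Choose $Q\in\mathcal N_\tau$ and $\mu$ with $D(\mu\|Q)\le a+\varepsilon$ and $D(\mu\|P)\le b+\varepsilon$. This choice is the only place where $\tau>0$ is used.

Let $X=\log(d\mu/dQ)$ and $Y=\log(d\mu/dP)$. Since $\mu e^{-X}\le1$, we have $\mu\{X<-t\}\le e^{-t}$. Thus $\mu X_-\le1$, $\mu X_-^2\le2$ and $\mu X_+\le a+2$. The same bounds hold for $Y$, with $b$ in place of $a$. For $E=\{X\le T,\ Y\le T\}$, the Markov and Cauchy–Schwarz inequalities give

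$$\mu(E^c)\le\frac{a+b+4}T,\qquad\mu(X\mathbb I_E)\le a+\varepsilon+\sqrt{2\mu(E^c)},$$

and similarly for $Y$.

Let $\bar\mu=\mu(\cdot|E)$, and choose $T$ large, depending only on $a$, $b$ and $\varepsilon$. Under $\bar\mu$, the variables $\log(d\bar\mu/dQ)=X-\log\mu(E)$ and $\log(d\bar\mu/dP)=Y-\log\mu(E)$ then have means at most $a+2\varepsilon$ and $b+2\varepsilon$. Their variances are at most $T^2+4$.

Let $n\ge4(T^2+4)/\varepsilon^2$. By Chebyshev's inequality, with $\bar\mu^n$-probability at least $1/2$,

$$\frac{d\bar\mu^n}{dQ^n}\le e^{n(a+3\varepsilon)}\qquad\text{and}\qquad\frac{d\bar\mu^n}{dP^n}\le e^{n(b+3\varepsilon)} .$$

Splitting this event according to the output of the rule gives

$$\tfrac12\le e^{n(a+3\varepsilon)}Q^n\{\tilde K\ge K\}+e^{n(b+3\varepsilon)}P^n\{\tilde K<K\}.$$

By honesty, the first term is at most $e^{-n\varepsilon}$. Therefore

$$P^n\{\tilde K<K\}\ge\tfrac14e^{-n(b+3\varepsilon)}>e^{-n(b+\eta)}$$

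for all $n$ beyond a bound that depends only on $a$, $b$ and $\eta$. ∎
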